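\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{A Critical Transaction Cost for Two-Level Dividend Strategies in a Refracted L\'evy Risk Model at Small Discount Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dividends with a fixed transaction cost for a refracted spectrally negative L\'evy process, under exponential Parisian ruin with a lower bankruptcy barrier. The refraction rate is positive and smaller than the mean income. We ask when a two-level strategy is optimal wherever the refraction threshold is placed. For completely monotone L\'evy densities and small discount rates, the answer is decided by an explicit critical cost $\beta_c\in(0,\infty]$. Above it, a two-level strategy is optimal for every threshold. Below it, there is an interval of thresholds for which none is. For the Cram\'er--Lundberg model with exponential claims, a two-level strategy is optimal for all discount rates and all thresholds if and only if the cost is at least $\beta_c$. For an arbitrary non-zero L\'evy measure and small discount rates, optimality fails at some thresholds whenever the cost is small, and whatever the cost if the jumps are heavy-tailed. Finally, for every non-zero L\'evy measure, every cost and all small discount rates, the best pair of levels is non-unique at some threshold. These results correct and delimit a recent optimality and uniqueness theorem of Gao, Lv and He.

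\medskip\noindent{\bf MR(2010) Subject Classification:} 60G51, 93E20
\end{abstract}

\section{Introduction}

Spectrally negative L\'evy processes (SNLPs) are standard surplus models in risk theory. Kyprianou and Loeffen \cite{KL} introduced their refracted version, in which the drift drops by a constant above a threshold. The definition of ruin has also been relaxed. Parisian ruin allows a grace period below zero, which is deterministic in Dassios and Wu \cite{DW} and random in Landriault, Renaud and Zhou \cite{LRZ}. Frostig and Keren-Pinhasik \cite{FK} combine a random delay with a lower bankruptcy barrier.

In de Finetti's dividend problem \cite{DF} with a fixed cost per payment, the natural candidate is the two-level strategy, which reduces the surplus to $c_1$ each time it reaches $c_2$. Without refraction, Loeffen \cite{L1} proved its optimality for log-convex L\'evy densities, and Renaud \cite{Re} did so for log-convex tails under exponential Parisian ruin. These results hold for every cost. Some condition on the claims is to be expected, in view of the example of Azcue and Muler \cite{AM} for the problem without costs. Czarna and Kaszubowski \cite{CK} treated refraction at level zero with a deterministic delay. Gao, Lv and He \cite{GLH} allow any threshold $b\ge0$, an exponential delay and a bankruptcy barrier. They state that a unique two-level strategy is optimal for Brownian motion \cite[Theorem 5.3]{GLH} and for exponential claims \cite[Theorem 5.5]{GLH}.

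Level-dependent coefficients are known to complicate the solution for diffusions. See Bai and Paulsen \cite{BP}, Gao, Lv and Zhou \cite{GLZ}, and Wang, Xu, Yamazaki, Yan and Zhou \cite{WXY}, who find several best pairs when both drift and volatility switch at a threshold. Marciniak and Palmowski \cite{MP} give optimality criteria for surplus-dependent premiums without costs. Miao \cite{Mi} characterizes exponential claims, among laws with increasing hazard, by barrier optimality in renewal models. Our purpose is to determine how far the theorems of \cite{GLH} can be extended, and to identify the transaction cost at which they break down.

The model is that of \cite{GLH}. Let $X$ be an SNLP with non-monotone paths, Laplace exponent $\psi$, Gaussian coefficient $\sigma$ and L\'evy measure $\nu$ on $(0,\infty)$. Throughout, we fix a Parisian rate $m\ge0$, a bankruptcy barrier $-l<0$ and a refraction rate $\delta$ with
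\begin{equation}\label{standing}
0<\delta<\mu:=\psi'(0+).
\end{equation}
Put $\kappa=\mu-\delta$ and $Y_t=X_t-\delta t$. For a threshold $b\ge0$, the controlled surplus is
\[
U_t=X_t-\delta\int_0^t\one\{U_s\ge b\}\,\dd s-D_t .
\]
Here $D$ is an adapted, non-decreasing, c\`adl\`ag pure jump process. Each payment must exceed the cost $\beta>0$ and leave a non-negative surplus. When $D=0$ we write $R$ for $U$. Ruin occurs when an excursion below zero outlasts an independent exponential clock of rate $m$, or at $T_l=\inf\{t:U_t<-l\}$, whichever comes first. By \cite[Proposition 1.1]{GLH}, the value of a strategy $\pi$ at discount rate $q>0$ is
\[
V_\pi(x)=E_x\Big[\sum_{t:\,\Delta D_t>0}\mathcal E_t\,(\Delta D_t-\beta)\Big],\qquad
\mathcal E_t=e^{-qt-m\int_0^t\one\{U_s<0\}\dd s}\,\one\{t<T_l\}.
\]
A strategy is \emph{optimal} if it maximizes $V_\pi(x)$ for every $x\ge-l$. In a two-level strategy $(c_1,c_2)$, where $c_1\ge0$ and $c_2>c_1+\beta$, we call $c_1$ the \emph{target} and $c_2$ the \emph{trigger}.

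Our results are as follows. In each of them $\nu\ne0$, and $\beta_c$ is the explicit constant \eqref{betac}.
\begin{enumerate}[label=(\alph*)]
\item If $\nu$ has a completely monotone density, then $\beta_c$ is critical. For $\beta<\beta_c$ and all small $q$, there are thresholds at which no two-level strategy is optimal (Theorem \ref{lower}). For $\beta>\beta_c$ and all small $q$, there are no such thresholds (Theorem \ref{upper}). For exponential claims and $\sigma=0$, the second statement holds for all $q>0$ and all $\beta\ge\beta_c$ (Theorem \ref{CL}).
\item For arbitrary $\nu$, the failure in (a) occurs for all $\beta$ below a positive constant. Under Cram\'er's condition it occurs for all $\beta<\beta_c$, and if $\nu$ has no exponential moment it occurs for all $\beta$ (Theorem \ref{lower}).
\item For arbitrary $\nu$ and $\beta$ and all small $q$, the best pair of levels is non-unique at some threshold (Theorem \ref{unique}).
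\end{enumerate}
Thus the Brownian theorem of \cite{GLH} extends to no process with jumps, however small $\delta$ is. Moreover, Theorem 5.5 and Lemma 4.5 of \cite{GLH} are false as stated. From that paper we use only Propositions 1.1, 3.1 and 4.1. Outside the completely monotone class, we do not claim that our bounds on $\beta$ are sharp.

The mechanism is a competition between two regimes. For small $q$, the company can operate far above $b$, where it is safe but loses $\delta$ per unit time. It can also operate just below $b$, where it keeps this income but bears more risk. We show that, if $X$ jumps and the cost is small, the trigger cannot pass continuously from the first regime to the second as $b$ grows. On the other hand, optimality at every threshold would force such a continuous passage.

Section 2 recalls the scale functions and defines $\beta_c$. Section 3 gives optimality conditions and describes the scale function near the threshold for small $q$. Section 4 contains the main theorems, and Section 5 treats the two models of \cite{GLH}. Three technical proofs are placed in the Appendix.

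\section{Preliminaries}

\subsection{Scale functions}

Let $W^{(q)}$ and $\WW^{(q)}$ be the scale functions of $X$ and $Y$. They vanish on $(-\infty,0)$ and have Laplace transforms $1/(\psi(\theta)-q)$ and $1/(\psi(\theta)-\delta\theta-q)$. We omit the superscript when $q=0$. Stieltjes measures such as $\dd W$ include the atom at zero, and $\mathbf d_x$ is the unit mass at $x$. Taking Laplace transforms gives
\begin{equation}\label{conv}
\dd\WW^{(q)}=\dd W^{(q)}+\delta\,\dd W^{(q)}*\dd\WW^{(q)},\qquad
\dd W^{(q)}=\dd W+q\,(W^{(q)}*\dd W)\,\dd x .
\end{equation}

We use the following standard facts, and their analogues for $Y$; see \cite{KKR} and \cite[Chapter 8]{Ky}. The function $W^{(q)}$ is strictly increasing and absolutely continuous on $[0,\infty)$. The ratio $W'/W$, taken with the right derivative, is positive and non-increasing. If $\phi(q)$ is the largest root of $\psi=q$, then $e^{-\phi(q)x}W^{(q)}(x)$ increases to $1/\psi'(\phi(q))$. Since $\phi(q)\le q/\mu$ and $\phi(q)\sim q/\mu$, it follows that
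\begin{equation}\label{scal}
\mu W(x)\le\mu W^{(q)}(x)\le e^{qx/\mu},\qquad \lim_{q\downarrow0}\mu W^{(q)}(s/q)=e^{s/\mu}\quad(s>0).
\end{equation}

Let $\zeta$ be the probability measure on $[0,l]$ proportional to $\mathbf d_l+mW^{(q+m)}(l-z)\dd z$. Up to a constant factor, the Parisian refracted scale function of \cite{GLH} is
\begin{equation}\label{theta}
\vartheta_b(x)=g(x)+\delta\int_{(b,\infty)}\WW^{(q)}(x-y)\,\dd g(y),\qquad
g(x)=\mu\int W^{(q)}(x+z)\,\zeta(\dd z).
\end{equation}
If $\tau_c$ is the first time at which $R$ reaches $c\ge x$, then \cite[Propositions 3.1 and 4.1]{GLH} give
\begin{gather}
E_x[\mathcal E_{\tau_c};\,\tau_c<\infty]=\vartheta_b(x)/\vartheta_b(c),\label{exit}\\
V_{(c_1,c_2)}(x)=\frac{\vartheta_b(x\wedge c_2)}{H_b(c_1,c_2)}+(x-c_2)^+,\qquad
H_b(c_1,c_2)=\frac{\vartheta_b(c_2)-\vartheta_b(c_1)}{c_2-c_1-\beta}.\label{value}
\end{gather}
Write $H^*(b)=\inf H_b$, and let $C^*(b)$ be the set of minimizers, which we call \emph{best pairs}.

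The density $u_b=\vartheta_b'$ on $(0,\infty)$ is non-increasing in $b$, is at least $g'$, and equals $g'$ on $(0,b)$. Let $h=\mu W*\dd W$, a function that increases to $1/\mu$. By \eqref{conv}, $g'\ge q\,g*\dd W\ge qh$. Hence
\begin{equation}\label{low}
u_b(x)\ge g'(x)+\delta q\,h(b)\WW(x-b)\ge q\,h(b)\big(1+\delta\WW(x-b)\big)\quad\text{for a.e. }x>b .
\end{equation}
Also, for every $c>0$ and all $q$ and $b$,
\begin{equation}\label{incr}
\vartheta_b(x+\beta)-\vartheta_b(x)\ge\mu\min_{0\le y\le c+l}\big(W(y+\beta)-W(y)\big)>0,\qquad 0\le x\le c .
\end{equation}

\subsection{Ruin probabilities and the critical cost}

The classical ruin probabilities of $X$ and $Y$ are $\Psi_X=1-\mu W$ and $\Psi_Y=1-\kappa\WW$. Both equal $1$ on $(-\infty,0)$, and $F=\mu\,\dd W$ is a probability measure. With $\bar\nu(z)=\nu((z,\infty))$, put
\[
\chi(t)=\frac{\sigma^2t}{2}+\int_0^\infty(e^{tz}-1)\bar\nu(z)\,\dd z ,
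\]
so that $\psi(-t)=t(\chi(t)-\mu)$. For $t\ge0$, the integral $\int e^{tx}F(\dd x)$ equals $\mu/(\mu-\chi(t))$ if $\chi(t)<\mu$, and is infinite otherwise. The Lundberg exponents are
\[
r_X=\sup\{t\ge0:\chi(t)\le\mu\},\qquad r_Y=\sup\{t\ge0:\chi(t)\le\kappa\}\le r_X .
\]
Lundberg's inequality reads $\Psi_Y(x)\le e^{-r_Yx}$. Both exponents are positive if $\int_1^\infty e^{tz}\nu(\dd z)<\infty$ for some $t>0$. Otherwise both vanish, and we call $\nu$ \emph{heavy-tailed}.

If $r_Y=r_X$, set $\rho=\beta_c=\infty$. If $r_Y<r_X$, set
\begin{equation}\label{betac}
\rho=\frac{\delta\,r_Y}{\kappa(r_X-r_Y)},\qquad
\beta_c=\frac{\delta}{\mu r_X}\Big(\log\rho-1+\frac1\rho\Big)
+\Big(\frac{\delta\psi''(0+)}{2\mu\kappa}-\frac1{r_Y}+\frac1{r_X}\Big)^{+}.
\end{equation}
In the latter case $\chi(r_Y)=\kappa$ and $\chi(r_X)\le\mu$. If $\nu\ne0$, then $\chi(t)/t$ is strictly increasing, so $\kappa/r_Y<\mu/r_X$. This means that $\rho>1$, and hence $\beta_c>0$.

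Some statements use the condition
\begin{equation}\label{tail}
\lim_{x\to\infty}\Psi_X(x+y)/\Psi_X(x)=e^{-r_Xy}\quad\text{for all }y .
\end{equation}
Under Cram\'er's condition, namely $\chi(r_X)=\mu$ and $\chi'(r_X-)<\infty$, one has $\Psi_X(x)\sim Ce^{-r_Xx}$ with $C>0$ \cite{BD}, so \eqref{tail} holds. If $\nu$ has a completely monotone density, then by Loeffen \cite{L2},
\begin{equation}\label{cm}
\phi'(q)e^{\phi(q)x}-W^{(q)}(x)\ \text{ is completely monotone on }(0,\infty)\text{ for }q>0 .
\end{equation}
Letting $q\downarrow0$ shows that $\Psi_X$ is completely monotone. Its rate of decay is $r_X$, so \eqref{tail} holds in this case too.

Refraction at level zero acts on locally bounded functions through the positive operator
\[
\T k=k+\delta\,(k\one_{[0,\infty)})*\dd\WW .
\]
By \eqref{conv}, $\T(k*F)=\mu\,k*\dd\WW$ if $k$ vanishes on $(-\infty,0)$. In particular,
\begin{equation}\label{TPsi}
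\T\Psi_X=\Psi_Y,\qquad \frac\kappa\mu\,\T1=1-\frac\delta\mu\Psi_Y .
\end{equation}
If $0\le k\le1$, $s>0$ and $x\ge0$, the definition of $\T$ gives
\begin{equation}\label{shift}
\T[k(\cdot+s)](x)\ge\T k(x+s)-\frac\delta\kappa\big(\Psi_Y(x)-\Psi_Y(x+s)\big).
\end{equation}

For $r_X>0$, let $f=\T[e^{-r_X\,\cdot}]$ and $\bar f(x)=\int_x^\infty f$. Direct integration gives
\begin{equation}\label{ff}
r_X\bar f(x)=f(x)+\frac\delta\kappa\Psi_Y(x)\quad(x\ge0),\qquad \bar f(0)=\frac{\mu}{\kappa r_X}.
\end{equation}
We also have $\int_0^\infty\Psi_Y=\psi''(0+)/(2\kappa)$. So, when $r_Y<r_X$, the two terms of $\beta_c$ are areas:
\begin{equation}\label{area}
\beta_c=\frac\delta\mu\int_{-(\log\rho)/r_X}^0\Big(\Psi_Y-\frac f\rho\Big)
+\frac\delta\mu\Big(\int_0^\infty\Big(\Psi_Y-\frac f\rho\Big)\Big)^+ .
\end{equation}

\section{Conditions for optimal two-level control}

\subsection{Necessary and sufficient conditions}

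Put $G_b(x)=\vartheta_b(x)-H^*(b)x$. The definition of $H^*$ shows that
\begin{equation}\label{draw}
G_b(y)-G_b(x)\ge-\beta H^*(b),\qquad 0\le x\le y,
\end{equation}
with equality exactly when $(x,y)\in C^*(b)$. Every $(c_1,c_2)\in C^*(b)$ therefore satisfies
\begin{equation}\label{ext}
G_b\le G_b(c_1)\ \text{ on }[0,c_2],\qquad G_b\ge G_b(c_2)\ \text{ on }[c_1,\infty).
\end{equation}
Call a pair \emph{dominant} at $b$ if its value is at least that of every other pair, at every initial capital. An optimal pair is dominant. If some pair is optimal, then every dominant pair is optimal.

\begin{lemma}\label{basic}
Fix $q$ and $\beta$.
\begin{enumerate}[label=(\roman*)]
\item The sets $C^*(b)$ are non-empty and lie in one compact subset of the domain of $H_b$. The function $H^*$ is continuous and non-increasing.
\item Dominant pairs are best pairs. The set of triples $(b,c_1,c_2)$ with $(c_1,c_2)\in C^*(b)$ is closed, and so is the set of triples with $(c_1,c_2)$ dominant at $b$.
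\item For each $b$, the triggers of the dominant pairs form an interval, possibly empty.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $H_b$ is jointly continuous in $(b,c_1,c_2)$ and non-increasing in $b$. We have $u_b\ge g'\ge q\,g*\dd W$, and the last function tends to infinity. Together with \eqref{incr}, this shows that $H_b\to\infty$, uniformly in $b$, as $c_2\to\infty$ or $c_2-c_1\downarrow\beta$. This proves (i). Part (ii) follows from $V_{(c_1,c_2)}(0)=\vartheta_b(0)/H_b(c_1,c_2)$ and the joint continuity of \eqref{value}.

For (iii), let $(c_1,c_2)$ and $(c_1',c_2')$ be dominant, with $c_2<c_2'$. Their common value equals $\vartheta_b/H^*(b)$ up to $c_2'$ and has slope one beyond $c_2$. Hence $G_b$ is constant on $[c_2,c_2']$. For every $c$ in this interval, $(c_1,c)$ is a best pair with the same value.
\end{proof}

The next criterion is that of \cite{L1} and \cite[Theorem 4.6]{GLH}. We need it also when $c_2=b$, so we give a proof that requires no smoothness. It uses concavity with respect to a harmonic function, as in Dayanik and Karatzas \cite{DK}.

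\begin{lemma}\label{verif}
If $(c_1,c_2)\in C^*(b)$ and $u_b$ is non-decreasing on $(c_2,\infty)$, then $(c_1,c_2)$ is optimal.
\end{lemma}
\begin{proof}
Let $V=V_{(c_1,c_2)}$. By \eqref{exit} and the Markov property, $\mathcal E_t\vartheta_b(R_t)$ is a non-negative local martingale, and hence a supermartingale. The process $\mathcal E$ is non-increasing.

Write $V=\Gamma\circ\vartheta_b$, where $\Gamma(y)=y/H^*(b)$ for $0\le y\le\vartheta_b(c_2)$, and $\Gamma'(\vartheta_b(x))=1/u_b(x)$ for $x>c_2$. By \eqref{ext}, $u_b(c_2+)\ge H^*(b)$, so $\Gamma$ is increasing and concave. Thus $V$ is a countable infimum of functions $A\vartheta_b+B$ with $A,B\ge0$. It follows that $\mathcal E_tV(R_t)$ is a non-negative right-continuous supermartingale.

Since $V(x)-x=G_b(x\wedge c_2)/H^*(b)$, \eqref{draw} gives $V(y)-V(x)\ge y-x-\beta$ for $y\ge x\ge0$. Any strategy makes finitely many payments in bounded time, and between them $U$ evolves as $R$. Apply optional stopping between successive payments, and the last inequality at each payment. This shows that $V(x)$ bounds the expected value of the first $n$ payments. Let $n\to\infty$.
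\end{proof}

\subsection{Small discount rates}

The three lemmas of this subsection are proved in the Appendix. The first locates the range of thresholds in which the company changes regime.

\begin{lemma}\label{coarse}
Fix $\beta$ and let $q\downarrow0$.
\begin{enumerate}[label=(\roman*)]
\item For fixed $b$ and $\epsilon>0$, and for all small $q$, we have $\vartheta_b(y)-\vartheta_b(x)\ge(1-\epsilon)(y-x)q/\kappa$ whenever $x\ge0$ and $y\ge x+\beta$.
\item For fixed $b$, $\limsup\kappa H^*(b)/q\le1+(\delta/\kappa)\Psi_X(b)$.
\item The targets of the pairs in $C^*(b)$ tend to infinity, uniformly in $b$.
\item Let $d>0$ and $(\delta/\mu)\Psi_Y(d)<\epsilon<\delta/\mu$. For small $q$ there is $b_q$ with $H^*(b_q)=(1-\epsilon)q/\kappa$. Moreover $b_q\to\infty$, $qb_q\to0$, and every pair in $C^*(b_q)$ has $c_2\le b_q+d$.
\end{enumerate}
\end{lemma}

Next we describe how the measure $F$ can look far from the origin. Let $\K$ be the set of Radon measures on $\mathbb R$ that are vague limits of $F*\omega_n$, where the $\omega_n$ are finite measures whose compact supports tend to $-\infty$. This set depends only on $X$. It is stable under translations and positive multiples and, by a diagonal argument, under vague limits.

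Let $\Lambda$ be the distribution on $[0,\infty)$ with Laplace transform $\psi(\theta)/\theta$. It acts by
\[
(\Lambda*v)(x)=\mu v(x)+\frac{\sigma^2}2v'(x)+\int_0^\infty\big(v(x)-v(x-z)\big)\bar\nu(z)\,\dd z .
\]
The generator of $Y$ is $v\mapsto\Lambda*v'-\delta v'$.

\begin{lemma}\label{profile}
Let $\nu\ne0$.
\begin{enumerate}[label=(\roman*)]
\item Every $k\in\K$ has a non-increasing right-continuous density
\[
k(x)=(\lambda*F)(x)+ae^{-r_Xx}.
\]
Here $a\ge0$, and $a=0$ unless $\chi(r_X)=\mu$. The function $\lambda\ge0$ is non-increasing and right-continuous, and
\begin{equation}\label{harn}
\lambda(x+y)\ge\tfrac12\lambda(x)\Psi_X(y),\qquad x\in\mathbb R,\ y\ge0 .
\end{equation}
Moreover, $\int_1^\infty k(x-z)\bar\nu(z)\dd z<\infty$ for all $x$, and $\Lambda*k=\mu\lambda$.
\item There is $c\in(0,1]$ such that, for all $k\in\K$, $x\in\mathbb R$ and $y\ge0$,
\[
k(x+y)\ge k(x)\big(\Psi_X(y)+c\one_{[1,2]}(y)\big).
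\]
\item If $r_X>0$ and \eqref{tail} holds, then every $k\in\K$ is a multiple of $e^{-r_Xx}$.
\end{enumerate}
\end{lemma}

The elements of $\K$ govern the scale function near a large threshold. By \eqref{conv}, for $x>-b$,
\begin{equation}\label{split}
\frac\kappa q\,g'(b+x)=\frac\delta\mu k_q(x)+\kappa\,(g*\dd W)(b+x),\qquad
k_q(x)=\frac{\kappa\mu^2}{\delta q}\int W'(b+x+z)\,\zeta(\dd z).
\end{equation}

\begin{lemma}\label{zoom}
Let $q\downarrow0$ along a sequence, and let $b=b(q)$ satisfy $b\to\infty$ and $qb\to0$. Suppose that $\vartheta_b(b+x_2)-\vartheta_b(b+x_1)=O(q)$ for some $x_1<x_2$. Then the last term of the first equation in \eqref{split} tends to $\kappa/\mu$ locally uniformly. Along a subsequence, $k_q$ converges vaguely to some $k\in\K$, and for all $x<y$,
\[
\frac\kappa q\big(\vartheta_b(b+y)-\vartheta_b(b+x)\big)\longrightarrow\int_x^y\Big(1+\frac\delta\mu(\T k-\Psi_Y)\Big).
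\]
\end{lemma}

\section{The critical transaction cost}

\subsection{Non-optimality below the critical cost}

If a dominant pair exists at every threshold, then its trigger passes through all intermediate levels as $b$ varies. This constrains the limit in Lemma \ref{zoom}.

\begin{proposition}\label{sweep}
Let $\nu\ne0$. Suppose that, along a sequence $q\downarrow0$, a dominant pair exists at every $b\ge0$. Then for each $\epsilon\in(0,\delta/\mu)$ there is $k\in\K$ such that
\begin{gather}
\T k(x)\le\Psi_Y(x)\quad\text{for all large }x,\label{A}\\
\frac\delta\mu\int_x^y(\Psi_Y-\T k)\le\beta+\epsilon(y-x)\quad\text{for all }x<y.\label{B}
\end{gather}
\end{proposition}
\begin{proof}
Choose $d$ and $b_q$ as in Lemma \ref{coarse}(iv), and fix $K>d$. We claim that, if $b'$ is large enough, then for all small $q$ every trigger in $C^*(b')$ exceeds $b_q+K$.

Suppose instead that $(c_1,c_2)\in C^*(b')$ and $c_2\le b_q+K$ along a subsequence. Put $\gamma=(\delta/\kappa)\Psi_X(b')$ and $\ell=c_2-c_1$. Parts (i) and (ii) of Lemma \ref{coarse} give $\limsup\ell/(\ell-\beta)\le1+\gamma$, so $\limsup\beta/\ell\le\gamma$. By part (iii), $c_1\to\infty$. On $(c_1,c_2-K)$ we have $u_{b_q}=g'$, so \eqref{low} gives $u_{b'}-u_{b_q}\ge\delta q\,h(b')\WW(c_1-b')$ there. Elsewhere $u_{b'}\ge u_{b_q}$. Hence
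\[
H^*(b_q)\le H_{b_q}(c_1,c_2)\le H^*(b')-(1-K/\ell)^+\,\delta q\,h(b')\WW(c_1-b').
\]
Multiplying by $\kappa/q$ and letting $q\downarrow0$ gives
\[
1-\epsilon\le1+\gamma-(1-K\gamma/\beta)^+\delta h(b').
\]
As $b'\to\infty$, the right side tends to $1-\delta/\mu<1-\epsilon$. This proves the claim.

Now let $x\in[b_q+d,b_q+K]$. Consider the thresholds in $[b',b_q]$ that have a dominant trigger at most $x$, and those that have a dominant trigger at least $x$. By Lemma \ref{basic}, these two sets are closed. They cover $[b',b_q]$, the first contains $b_q$, and the second contains $b'$. So they meet at some $b$, and by Lemma \ref{basic}(iii), $x$ is the trigger of a pair in $C^*(b)$. By \eqref{ext} and monotonicity in the threshold, all $y<x$ close to $x$ satisfy
\[
\vartheta_{b_q}(x)-\vartheta_{b_q}(y)\le\vartheta_b(x)-\vartheta_b(y)\le H^*(b)(x-y)\le H^*(b')(x-y).
\]
Thus $u_{b_q}\le H^*(b')$ a.e.\ on $[b_q+d,b_q+K]$.

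In particular, Lemma \ref{zoom} applies to $b_q$ and yields some $k\in\K$. By Lemma \ref{coarse}(ii), $(\delta/\mu)(\T k-\Psi_Y)\le(\delta/\kappa)\Psi_X(b')$ a.e.\ on $(d,K)$. Let $b'\to\infty$ and then $K\to\infty$. By right-continuity we obtain \eqref{A}. Finally, \eqref{B} follows by passing to the limit in \eqref{draw} at the threshold $b_q$.
\end{proof}

\begin{theorem}\label{lower}
Assume \eqref{standing} and $\nu\ne0$. There is $\beta_0\in(0,\infty]$, depending only on $X$ and $\delta$, with the following property. For each $\beta<\beta_0$ and all sufficiently small $q$, there is a non-empty open interval of thresholds at which no pair is dominant, and hence no two-level strategy is optimal. One may take $\beta_0=\infty$ if $\nu$ is heavy-tailed, and $\beta_0=\beta_c$ if \eqref{tail} holds.
\end{theorem}
\begin{proof}
By Lemma \ref{basic}, the thresholds without a dominant pair form an open subset of $[0,\infty)$. Suppose that this set is empty along a sequence $q\downarrow0$. We show that $\beta\ge\beta_0$. Let $k$ be given by Proposition \ref{sweep}. In each case below, \eqref{A} yields a bound on $k$ that does not depend on $\epsilon$, so we may then let $\epsilon\downarrow0$ in \eqref{B}. Recall that $\Psi_Y-\T k=1-k$ on $(-\infty,0)$.

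\emph{Case 1: $r_X>0$ and \eqref{tail} holds.} By Lemma \ref{profile}(iii), $\T k=af$ for some $a\ge0$. Suppose $a>0$. By \eqref{A} and \eqref{ff}, $r_X\bar f\ge(1+a\delta/\kappa)f$ for large $x$. Since $\bar f'=-f$, there is $C>0$ with
\[
\bar f(x)\ge C\exp\Big(-\frac{r_Xx}{1+a\delta/\kappa}\Big)\quad\text{for large }x .
\]
On the other hand, \eqref{A} and Lundberg's inequality give $\bar f(x)=O(e^{-r_Yx})$. Hence $1+a\delta/\kappa\le r_X/r_Y$, that is, $a\le1/\rho$. So \eqref{B} yields
\[
\beta\ge\frac\delta\mu\int_x^y(\Psi_Y-f/\rho)\quad\text{for all }x<y.
\]
If $\rho<\infty$, \eqref{area} gives $\beta\ge\beta_c$. If $\rho=\infty$, take $y=0$ and let $x\to-\infty$ to get a contradiction.

\emph{Case 2: $\nu$ is heavy-tailed.} Here $k=\lambda*F$. Define
\[
J=\Psi_X+\tfrac12(\Psi_X\one_{[0,\infty)})*F=\big(\one_{(-\infty,0)}+\tfrac12\Psi_X\one_{[0,\infty)}\big)*F\le1 .
\]
For $s>0$, monotonicity of $\lambda$ and \eqref{harn} give $k\ge\lambda(-s)J(\cdot+s)$. By \eqref{TPsi},
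\[
\T J=\Psi_Y+\frac\mu2(\Psi_X\one_{[0,\infty)})*\dd\WW=\Psi_Y+\frac{\mu}{2\delta}(\Psi_Y-\Psi_X).
\]
Also $\Psi_Y=\T\Psi_X\ge(1+\delta\WW)\Psi_X$, so $\limsup\Psi_X/\Psi_Y\le\kappa/\mu$ at infinity. Therefore $\liminf\T J/\Psi_Y\ge3/2$.

The function $\Psi_Y$ does not decay exponentially. So there is a sequence $x\to\infty$ along which $\Psi_Y(x+s)/\Psi_Y(x)\to1$. Along it, \eqref{shift} and \eqref{A} give $\frac32\lambda(-s)\le1$. As $s$ is arbitrary, $\lambda\le2/3$, and so $k\le2/3$. Then \eqref{B} gives $\beta\ge\delta|x|/(3\mu)$ for all $x<0$, which is impossible.

\emph{Case 3: $r_Y>0$, with no further assumption.} Take $c$ from Lemma \ref{profile}(ii) and put $s=\delta c/(2\mu)$. That lemma, together with \eqref{TPsi} and \eqref{shift}, gives for $x>2$
\begin{multline*}
\T k(x)\ge k(-s)\Big[\Psi_Y(x)-\frac\mu\kappa\big(\Psi_Y(x)-\Psi_Y(x+s)\big)\\
+\frac{\delta c}\kappa\big(\Psi_Y(x+s-2)-\Psi_Y(x+s-1)\big)\Big].
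\end{multline*}
Let $\bar\Psi(y)=\int_y^\infty\Psi_Y$. Integrating over $(y,\infty)$ and using \eqref{A}, we get for large $y$
\[
\bar\Psi(y)\ge k(-s)\Big[\bar\Psi(y)+\frac{\delta c-\mu s}{\kappa}\Psi_Y(y)\Big].
\]
Since $\bar\Psi(y)=O(e^{-r_Yy})$, we have $\limsup\Psi_Y/\bar\Psi\ge r_Y$. Hence
\[
k\le\Big(1+\frac{\mu sr_Y}\kappa\Big)^{-1}\quad\text{on }[-s,0).
\]
Now \eqref{B} gives $\beta\ge\delta s^2r_Y/(\kappa+\mu sr_Y)$, and we take this number as $\beta_0$.
\end{proof}

\subsection{Optimality above the critical cost}

For completely monotone densities, the constant $\beta_c$ in Theorem \ref{lower} cannot be increased.

\begin{theorem}\label{upper}
Assume \eqref{standing}, and suppose that $\nu\ne0$ has a completely monotone density and that $\beta>\beta_c$. Then, for all sufficiently small $q$ and all $b\ge0$, every pair in $C^*(b)$ is optimal.
\end{theorem}
\begin{proof}
Since $\beta_c<\infty$, we have $0<r_Y<r_X$. Let $(c_1,c_2)\in C^*(b)$. By Lemma \ref{verif}, it suffices to show that $u_b$ is non-decreasing on $(c_2,\infty)$.

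\emph{Step 1: a representation of $u_b$.} Let $\varphi=\varphi(q)$ be the largest root of $\psi(\theta)-\delta\theta=q$. By \eqref{cm} for $Y$,
\[
\WW^{(q)}(x)=\varphi'(q)e^{\varphi x}-\int e^{-tx}\xi(\dd t),\qquad x>0,
\]
where $\xi$ is a measure of mass at most $\varphi'(q)\le1/\kappa$. Its Stieltjes transform is
\[
\int\frac{\xi(\dd t)}{\theta+t}=\frac{\varphi'(q)}{\theta-\varphi}-\frac1{\psi(\theta)-\delta\theta-q}.
\]
The right side is meromorphic in $\operatorname{Re}\theta>-r_X$. For small $q$ it has exactly one real pole there, at a point $-r_q$ with $r_q\downarrow r_Y$. By Stieltjes inversion, $\xi$ is carried by $\{r_q\}\cup[r_X,\infty)$.

By \eqref{conv} and \eqref{theta},
\[
\vartheta_b(x)=\mu\int\WW^{(q)}(x+z)\zeta(\dd z)-\delta\int_{[-l,b]}\WW^{(q)}(x-y)\,\dd g(y).
\]
Hence, for $x>b$,
\begin{equation}\label{rep}
u_b(x)=A_be^{\varphi x}+\int te^{-tx}M_b(t)\,\xi(\dd t),
\end{equation}
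where $A_b=\varphi\varphi'(q)M_b(-\varphi)$ and
\[
M_b(t)=\mu\int e^{-tz}\Big(1-\delta\int_{[0,b+z]}e^{ty}\,\dd W^{(q)}(y)\Big)\zeta(\dd z).
\]
The function $M_b(t)$ is continuous and strictly decreasing in $b$, and $M_b(t)\le\mu$ for $t\ge0$. Since $\delta\int e^{-\varphi y}\dd W^{(q)}(y)=1$, we have $A_b>0$.

Put $L=q^{-1/4}$. Uniformly in $b\le L$, we have $M_b(-\varphi)=\mu-\delta g(b)+o(1)$ and $\mu W(b)\le g(b)\le1+o(1)$. Also $\varphi\varphi'(q)\sim q/\kappa^2$. Thus, for $b\le L$,
\begin{equation}\label{Ab}
1-o(1)\le\kappa A_b/q\le\mu/\kappa+o(1),\qquad \kappa A_b/q\to1\ \text{ if }b\to\infty .
\end{equation}

\emph{Step 2: large thresholds.} We have $\delta\int e^{r_Yy}\dd W(y)=1$. So $M_b(r_q)>0$ for fixed $b$ and small $q$. On the other hand, $M_L(r_q)<0$ for small $q$, because $W^{(q)\prime}\ge qh/\mu$. Therefore $b\mapsto M_b(r_q)$ has a unique zero $\hat b$, which satisfies $\hat b<L$ and $\hat b\to\infty$. Since $\delta\int e^{r_Xy}\dd W(y)>1$, we also have $M_b(t)<0$ for all $t\ge r_X$ and $b\ge\hat b$, once $q$ is small.

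Let $b\ge\hat b$. Then \eqref{rep} shows that $u_b$ increases on $(b,\infty)$, which settles the case $c_2\ge b$. If $c_2<b$, then $g'(c_2)=H^*(b)$, which exceeds the mean of $g'$ over $[c_1,c_2]$. By \eqref{cm}, $g'$ is convex, so it increases beyond $c_2$. Since $u_b(b+)\ge g'(b)$, the function $u_b$ increases on $(c_2,\infty)$.

\emph{Step 3: small thresholds.} Let $b<\hat b$. The estimates below are uniform in such $b$. For $x\ge L$ and small $q$, \eqref{rep} and \eqref{Ab} give
\[
u_b'(x)\ge\varphi A_b-\frac\mu\kappa r_Y^2e^{-r_YL}>0,\qquad
u_b(x)\le A_be^{\varphi x}+\frac\mu\kappa r_Ye^{-r_YL}.
\]
By the first bound, it suffices to prove that $c_2\ge L$. By the second, the pair $(L,q^{-1/2})$ shows that $H^*(b)\le A_b(1+O(q^{1/2}))$.

Suppose that $c_2<L$, and put $\Delta_b(x)=A_be^{\varphi x}-u_b(x)$. From $\int_{c_1}^{c_2}u_b=(c_2-c_1-\beta)H^*(b)$ we get
\[
\beta A_b\le\int_{c_1}^{c_2}(A_b-u_b)+O(q^{1/4})A_b\le\int_0^\infty\Delta_b^++O(q^{1/4})A_b .
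\]
In view of \eqref{Ab}, this contradicts $\beta>\beta_c$ for small $q$, provided that
\begin{equation}\label{goal}
\limsup_{q\downarrow0}\ \sup_{b<\hat b}\ \frac\kappa q\int_0^\infty\Delta_b^+\le\beta_c .
\end{equation}

\emph{Step 4: proof of \eqref{goal}.} Fix $x>0$. As a function of $b$, $\Delta_b(x)$ increases on $[0,x)$, by \eqref{rep}. It decreases on $(x,\infty)$, where it equals $A_be^{\varphi x}-g'(x)$. Since $u_b\ge g'$, it follows that for every $b<\hat b$,
\begin{equation}\label{env}
\Delta_b(x)\le\Delta_{\hat b}(x)\quad(x>\hat b),\qquad
\Delta_b(x)\le A_xe^{\varphi x}-g'(x)\quad(0<x<\hat b).
\end{equation}

At the threshold $\hat b$, only $t\ge r_X$ contributes to the integral in \eqref{rep}, and it does so with a negative sign. Therefore
\[
0\le\Delta_{\hat b}(\hat b+x)\le\Delta_{\hat b}(\hat b+)e^{-r_Xx}\le(1+o(1))\frac q\kappa e^{-r_Xx},\qquad x>0 .
\]
In particular, Lemma \ref{zoom} applies to $\hat b$. By Lemma \ref{profile}(iii), any limit is of the form $k=ae^{-r_Xx}$, and the last display gives $0\le(\delta/\mu)(\Psi_Y-af)\le e^{-r_Xx}$ on $(0,\infty)$. The process $Y$ satisfies Cram\'er's condition, so $\Psi_Y\sim Ce^{-r_Yx}$ with $C>0$. Hence $af\sim\Psi_Y$, and \eqref{ff} forces $r_X/r_Y=1+a\delta/\kappa$. So $a=1/\rho$ along every subsequence. By the exponential bound above,
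\[
\frac\kappa q\int_{\hat b}^\infty\Delta_{\hat b}\longrightarrow\frac\delta\mu\int_0^\infty(\Psi_Y-f/\rho)\ge0 .
\]

Because $W'$ is non-increasing, so is the function $k_q$ of \eqref{split} at $b=\hat b$. It therefore converges locally uniformly to $e^{-r_Xx}/\rho$. Choose $K$ so large that $(\delta/\mu)e^{r_XK}/\rho>2\mu/\kappa$. By \eqref{split} and \eqref{Ab}, the second bound in \eqref{env} is negative on $(0,\hat b-K)$ for small $q$. Uniformly for $x\in[-K,0]$,
\[
\frac\kappa q\Big(A_{\hat b+x}e^{\varphi\cdot(\hat b+x)}-g'(\hat b+x)\Big)\longrightarrow\frac\delta\mu\Big(1-\frac{e^{-r_Xx}}\rho\Big).
\]
Integrating the positive part and comparing with \eqref{area} proves \eqref{goal}.
\end{proof}

\subsection{Non-uniqueness at every cost}

A large cost can restore optimality, but it does not restore uniqueness.

\begin{theorem}\label{unique}
Assume \eqref{standing}, $\nu\ne0$ and $\beta>0$. For all sufficiently small $q$, there is no continuous map $b\mapsto(c_1(b),c_2(b))\in C^*(b)$ on $[0,\infty)$. Consequently, some $C^*(b)$ has at least two elements, and there is a threshold at which the number of optimal two-level strategies is not one.
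\end{theorem}
\begin{proof}
By Lemma \ref{basic}, a best pair that is unique for every $b$ depends continuously on $b$. The same holds for a dominant pair that is unique for every $b$. So the consequences follow from the first assertion.

Suppose that a continuous map exists along a sequence $q\downarrow0$. Choose $d>0$ with $\bar\nu(2d)>0$, and take $\epsilon$ and $b_q$ as in Lemma \ref{coarse}(iv). For small $q$ we have $c_1(0)>d$ and $c_1(b_q)<b_q+d$. So there is $b\in(0,b_q)$ with $c_1(b)=b+d$. By Lemma \ref{coarse}, $b\to\infty$ and $qb\to0$. By part (ii) of that lemma and the monotonicity of $H^*$, we may assume that $\kappa H^*(b)/q\to1-\epsilon'$ with $0\le\epsilon'\le\epsilon$.

By \eqref{ext}, $\vartheta_b(b+d+\beta)-\vartheta_b(b+d)\le\beta H^*(b)=O(q)$. So Lemma \ref{zoom} yields some $k\in\K$. Let $\lambda$ be as in Lemma \ref{profile}(i), and put
\[
w=\epsilon'+\frac\delta\mu(\T k-\Psi_Y),\qquad G(x)=\int_d^xw .
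\]
Passing to the limit in \eqref{ext} gives $G\le0$ on $(-\infty,d+\beta]$. We have $\Lambda*k=\mu\lambda$ and $(\Lambda-\delta\mathbf d_0)*\dd\WW=\mathbf d_0$. Therefore, in the sense of distributions,
\[
\Lambda*w-\delta w=\kappa\epsilon'+\delta\lambda\quad\text{on }(0,\infty).
\]

Start $Y$ at $d$, and let $\tau$ be its exit time from $I=[d/2,\,d+(d\wedge\beta)/2]$. Then $0<E_d\tau<\infty$. Put $c_0=\kappa\epsilon'+\delta\lambda(2d)\ge0$, and let $G_n$ be mollifications of $G$ with shrinking supports. For large $n$, $G_n\le0$ up to the right end of $I$, and the generator of $Y$ applied to $G_n$ is at least $c_0$ on $I$. By the integrability in Lemma \ref{profile}(i), $\int_1^\infty|G_n(x-z)|\nu(\dd z)$ is bounded on $I$. So Dynkin's formula gives $E_dG_n(Y_\tau)\ge G_n(d)+c_0E_d\tau$. By Fatou's lemma applied to $-G_n$,
\[
0\ge E_dG(Y_\tau)\ge c_0E_d\tau .
\]
Hence $c_0=0$, and $G(Y_\tau)=0$ almost surely.

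It follows that $\epsilon'=0$ and $\lambda(2d)=0$. By \eqref{harn} and monotonicity, $\lambda\equiv0$. Thus $w=(\delta/\mu)(ae^{-r_Xx}-1)$ on $(-\infty,0)$, where $r_X>0$ if $a>0$. So $G$ has at most two negative zeros. However, $Y$ leaves $I$ by a jump larger than $2d$ with probability $\bar\nu(2d)E_d\tau>0$. On this event $Y_\tau<0$, and its law has no atoms, by the compensation formula and the absolute continuity of the resolvent of $Y$. This contradicts $G(Y_\tau)=0$.
\end{proof}

\begin{corollary}\label{two}
Under the assumptions of Theorem \ref{upper}, for all sufficiently small $q$ there is a threshold at which two distinct two-level strategies are optimal.
\end{corollary}

\section{Examples}

In both models below, the martingale property in the proof of Lemma \ref{verif} shows that the generator of $R$ maps $\vartheta_b$ to $q\vartheta_b$ on $(0,\infty)\setminus\{b\}$. We write $u=u_b$.

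\subsection{Refracted Brownian risk model}

If $\nu=0$, then $r_X=2\mu/\sigma^2$ and $r_Y=2\kappa/\sigma^2$, so $\rho=1$ and $\beta_c=0$. The next statement shows that \cite[Theorem 5.3]{GLH} has no extension to other L\'evy processes. We include a short proof of that theorem.

\begin{corollary}
Assume \eqref{standing}, and fix $m$, $l$ and $\beta$. There is exactly one optimal two-level strategy for every $q>0$ and every $b\ge0$ if and only if $X$ is a Brownian motion with drift.
\end{corollary}
\begin{proof}
Necessity is Theorem \ref{unique}. Let $\nu=0$ and $\mu(x)=\mu-\delta\one\{x>b\}$. Then $u$ is continuous and $\frac{\sigma^2}2u'+\mu(x)u=q\vartheta_b$. So $u'$ jumps upward at $b$, and elsewhere $\frac{\sigma^2}2u''+\mu(x)u'=qu>0$. Hence, once $u'$ is non-negative, it is positive from then on.

It follows that $\{u<H^*(b)\}$ is an interval, and that $u>H^*(b)$ outside its closure. By \eqref{draw}, the endpoints of this interval form the only best pair. Since $u$ increases beyond the trigger, Lemma \ref{verif} applies.
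\end{proof}

\subsection{Refracted Cram\'er--Lundberg model}

Let $X$ have premium rate $p$, claim intensity $\eta$, exponential claims of rate $\alpha$, and $\sigma=0$. Then
\[
\mu=p-\frac\eta\alpha,\qquad r_X=\alpha-\frac\eta p,\qquad r_Y=\alpha-\frac{\eta}{p-\delta},\qquad\rho=\frac{\alpha p}\eta .
\]
The second term in \eqref{betac} vanishes, so
\begin{equation}\label{bcCL}
\beta_c=\frac{\delta\alpha p}{(\alpha p-\eta)^2}\Big(\log\frac{\alpha p}\eta-1+\frac\eta{\alpha p}\Big).
\end{equation}
In this model the critical cost is exact over the whole range of discount rates.

\begin{theorem}\label{CL}
In the refracted Cram\'er--Lundberg model with exponential claims, assume \eqref{standing} and fix $m$ and $l$. A two-level strategy is optimal for every $q>0$ and every $b\ge0$ if and only if $\beta\ge\beta_c$. In that case every best pair is optimal, and for all sufficiently small $q$ there is a threshold with at least two optimal pairs.
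\end{theorem}
\begin{proof}
Necessity follows from Theorem \ref{lower}. By Theorem \ref{unique}, it remains to show that every $(c_1,c_2)\in C^*(b)$ is optimal when $\beta\ge\beta_c$.

Put $p(x)=p-\delta\one\{x>b\}$. The generator equation is
\[
p(x)u(x)=(\eta+q)\vartheta_b(x)-\eta\int_0^\infty\vartheta_b(x-z)\alpha e^{-\alpha z}\dd z .
\]
So $p(x)u$ is continuous. Differentiating, we get for $x\ne b$
\begin{equation}\label{ode}
p(x)(u'+\alpha u)=(\eta+q)u+\alpha q\vartheta_b .
\end{equation}
For $b>0$, it follows that
\begin{equation}\label{jump}
u(b-)=\Big(1-\frac\delta p\Big)u(b+),\qquad (p-\delta)u'(b+)-pu'(b-)=(\eta+q)\frac\delta p\,u(b+).
\end{equation}
Differentiating \eqref{ode} shows that $u''>0$ wherever $u'=0$. Together with \eqref{jump}, this shows that once $u'$ is non-negative, $u$ increases from then on.

If $c_2\ne b$, then $u'(c_2)\ge0$ by \eqref{ext}, and Lemma \ref{verif} applies. It also applies if $c_2=b$ and $u'(b+)\ge0$.

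Suppose that $c_2=b$ and $u'(b+)<0$. Put $y(s)=u(b-s)/u(b+)$ for $0<s<b$. By \eqref{jump}, $y(0+)=1-\delta/p$ and $y'(0+)>\eta\delta/p^2$. By \eqref{ode} and its derivative,
\[
p(y''-r_Xy')=q(\alpha y-y')>0 .
\]
Hence $y'(s)>\eta\delta p^{-2}e^{r_Xs}$, and integration gives
\[
y(s)>1-\frac\delta\mu\Big(1-\frac{e^{r_Xs}}\rho\Big).
\]
Since $H^*(b)\le u(b+)$ by \eqref{ext}, we conclude that
\[
\beta=\int_{c_1}^b\Big(1-\frac{u}{H^*(b)}\Big)\le\int_0^{b-c_1}(1-y(s))\,\dd s
<\frac\delta\mu\int_0^\infty\Big(1-\frac{e^{r_Xs}}\rho\Big)^+\dd s=\beta_c .
\]
So this case cannot occur when $\beta\ge\beta_c$.
\end{proof}

The upward jump of $u$ in \eqref{jump} can create a second local minimum, and the argument for \cite[Theorem 5.5]{GLH} does not account for it. The numerical study in \cite{GLH} uses $p=3$, $\eta=2$, $\alpha=1$ and $\delta=0.15$. For these values \eqref{bcCL} gives
\[
\beta_c=0.45\,(\log1.5-1/3)\approx0.0325 .
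\]
At the baseline cost $\beta=0.1$ of that study, best pairs are therefore optimal. At $\beta=0.03$ and small $q$, there are thresholds at which no pair is optimal. If Pareto claims with finite mean are added at any positive intensity, however small, and \eqref{standing} still holds, then Theorem \ref{lower} shows that this failure occurs at every cost.

\appendix
\section{Remaining proofs}

We use the probability measure $F$ together with an auxiliary measure $N$, defined as $\mu$ times the Stieltjes measure of the $0$-scale function of $X_t+\mu t$. Its Laplace transform is $\mu/(\mu+\psi(\theta)/\theta)$. It has mass $1/2$ and support $[0,\infty)$, and
\begin{equation}\label{N}
F=N+N*F=\sum_{n\ge1}N^{*n},\qquad \Lambda*F=\mu\mathbf d_0,\qquad\Lambda*N=\mu(\mathbf d_0-N).
\end{equation}

\subsection{Proof of Lemma \ref{coarse}}

(i) For $b'\ge b$, \eqref{low} gives $u_b\ge u_{b'}\ge q\,h(b')(1+\delta\WW(b'))$ on $(2b',\infty)$. As $b'\to\infty$, $h(b')(1+\delta\WW(b'))\to1/\kappa$. So there is $x_0$, independent of $q$, with $u_b\ge(1-\epsilon)q/\kappa$ on $(x_0,\infty)$. This settles the case $x\ge x_0$. If $x<x_0$, then by \eqref{incr} the increment over $[x,x+\beta]$ alone exceeds $(x_0+\beta)q/\kappa$ for small $q$, and the claim follows.

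(ii) By \eqref{scal}, $g(t/q)\to e^{t/\mu}$ and $\kappa\WW^{(q)}(t/q)\to e^{t/\kappa}$ for $t>0$. Also $g(b)$ converges to some $g_0\ge\mu W(b)$. In the variable $t=qy$, the measure $\one_{(b,\infty)}\dd g$ therefore converges to $(1-g_0)\mathbf d_0+\mu^{-1}e^{t/\mu}\dd t$. So \eqref{theta} gives, for $s>0$,
\[
\vartheta_b(s/q)\to e^{s/\mu}+\frac\delta\kappa\Big((1-g_0)e^{s/\kappa}+\frac1\mu\int_0^se^{(s-t)/\kappa+t/\mu}\dd t\Big)
=\Big(1+\frac\delta\kappa(1-g_0)\Big)e^{s/\kappa}.
\]
Evaluate $H_b$ at $(s/q,2s/q)$. Let $q\downarrow0$, and then $s\downarrow0$.

(iii) By \eqref{ext} and (ii), $\vartheta_b(c_1+\beta)-\vartheta_b(c_1)\le\beta H^*(b)\le\beta H^*(0)=O(q)$. Now apply \eqref{incr}.

(iv) For fixed $b$, part (i) gives $H^*(b)>(1-\epsilon)q/\kappa$ for small $q$. Now fix $s>0$ and take the threshold $s/q$, below which the scale function equals $g$. The pairs $(t/q,2t/q)$ with $t\downarrow0$ show that
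\[
\limsup H^*(s/q)/q\le1/\mu<(1-\epsilon)/\kappa .
\]
Since $H^*$ is continuous and monotone, $b_q$ exists, $b_q\to\infty$ and $qb_q\to0$. Finally,
\[
\kappa\,h(b_q)(1+\delta\WW(d))\to1-(\delta/\mu)\Psi_Y(d)>1-\epsilon .
\]
So for small $q$, \eqref{low} shows that $G_{b_q}$ is strictly increasing beyond $b_q+d$. By \eqref{ext}, $c_2\le b_q+d$. \qed

\subsection{Proof of Lemma \ref{profile}}

(i) Let $k_n=F*\omega_n\to k$. By \eqref{N}, $k_n\ge N*k_n$, so $k\ge N*k$ by Fatou's lemma.

For $M\ge1$, put $\bar\nu_M(z)=\bar\nu(z\vee M)\one\{z>0\}$. The distribution $\Lambda_M=\Lambda+\bar\nu_M$ has support in $[0,M]$, and $\Lambda_M*k_n=\mu\omega_n+\bar\nu_M*k_n$. Hence $\bar\nu_M*k_n$ converges to $\Lambda_M*k$, which is therefore a positive Radon measure. Call it $\mu\lambda_M$. We have
\[
\bar\nu_M*k_n\ge N*\bar\nu_M*k_n,\qquad(\bar\nu_M*k_n)'\le\bar\nu(M)k_n .
\]
Passing to the limit, and using Fatou's lemma, gives
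\[
\mu\lambda_M\ge\bar\nu_M*k,\qquad\lambda_M\ge N*\lambda_M,\qquad\mu\lambda_M'\le\bar\nu(M)k .
\]
In particular, $\bar\nu_M*k$ is a Radon measure, and it decreases to zero as $M\to\infty$. So $\Lambda*k=\Lambda_M*k-\bar\nu_M*k$ is well defined, and $\lambda_M$ decreases to $\lambda:=\Lambda*k/\mu$. This limit satisfies $\lambda\ge0$, $\lambda\ge N*\lambda$ and $\lambda'\le0$. It is thus a non-increasing function, which we take right-continuous. Then $\lambda\ge N*\lambda$ holds at every point.

Consider a random walk $S$ started at zero, whose steps have the defective law $N$. The sequence $\lambda(x+y-S_n)$, set to zero after the walk is killed, is a supermartingale. Stopping it when $S$ first exceeds $y$ gives
\[
\lambda(x+y)\ge\lambda(x)\,P(S\text{ exceeds }y).
\]
The last position of the walk has law $\frac12\sum_{n\ge0}N^{*n}=\frac12(\mathbf d_0+F)$. So this probability is $\frac12\Psi_X(y)$, which proves \eqref{harn}.

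The measures $N*k\le k$ and $\bar\nu_1*N*k\le\bar\nu_1*k$ are Radon, and $\Lambda_1$ has compact support. Fubini's theorem and \eqref{N} therefore give
\[
N*\lambda=(\Lambda*N)*k/\mu=k-N*k .
\]
Iterating yields $k=\lambda*F+k_0$, where $k_0$ is the decreasing limit of $N^{*n}*k$ and satisfies $k_0=N*k_0$.

We now use Deny's theorem \cite{De}. It states that, if the support of $N$ generates a dense subgroup of $\mathbb R$, then every positive Radon solution of $k_0=N*k_0$ is a mixture of the measures $e^{-tx}\dd x$ with $\int e^{tx}N(\dd x)=1$. Here this equation forces $t>0$ and reads $\mu/(2\mu-\chi(t))=1$. So $\chi(t)=\mu$ and $t=r_X$. This gives the stated form of $k$. Since $k$ is monotone and $\bar\nu_1*k$ is Radon, the integrability assertion follows as well.

(ii) We first show that every non-zero $k\in\K$ satisfies
\begin{equation}\label{strict}
k(y)\ge k(0-)\Psi_X(y)\quad\text{for }y\ge0,\text{ with strict inequality for }y>0 .
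\end{equation}
The function $\lambda$ is a mixture of indicators $\one_{(-\infty,s)}$ with $s\in(-\infty,\infty]$. So $\lambda*F$ is the same mixture of the functions $\Psi_X(\cdot-s)$, where $s=\infty$ gives the constant $1$.

For $s\le0$, these functions satisfy the weak inequality in \eqref{strict}. For $s=0$ this is trivial, and for $s<0$ it is the bound $\Psi_X(y+|s|)\ge\Psi_X(|s|)\Psi_X(y)$, which follows from the strong Markov property. For $s>0$ they satisfy \eqref{strict} in full, since $\Psi_X$ is strictly decreasing on $[0,\infty)$. If $\lambda\ne0$, then $\lambda$ is everywhere positive by \eqref{harn}, so the mixture charges $s>0$.

If $a>0$, then $e^{-r_XX_t}$ is a martingale. Stop it at the time $\tau$ of first passage below zero. For $y>0$ this gives
\[
e^{-r_Xy}\ge E_y[e^{-r_XX_\tau};\tau<\infty]>\Psi_X(y),
\]
where the last inequality holds because $\nu\ne0$ makes a strictly positive deficit possible. This proves \eqref{strict}.

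Suppose that (ii) is false. By \eqref{strict} and the invariance properties of $\K$, there are $k_n\in\K$ and $y_n\to y\in[1,2]$ with
\[
k_n(0)=1,\qquad k_n(y_n)<\Psi_X(y_n)+1/n .
\]
Since $k_n\ge N*k_n$, we have $k_n(-z)N([z,\infty))\le1$ for $z>0$. By Helly's theorem, a subsequence converges to some $k\in\K$. Monotonicity gives $k(0-)\ge1$ and $k(y)\le\Psi_X(y)$. This contradicts \eqref{strict}.

(iii) By \eqref{tail}, $F((t+x,t+y])/\Psi_X(t)\to e^{-r_Xx}-e^{-r_Xy}$ as $t\to\infty$. So the ratio of the masses that $F*\omega_n$ gives to two fixed intervals converges to the corresponding ratio for $e^{-r_Xx}\dd x$. \qed

\subsection{Proof of Lemma \ref{zoom}}

By \eqref{scal}, $\mu W(x)\le g(x)\le e^{q(x+l)/\mu}$. Since $b\to\infty$ and $qb\to0$, it follows that $(g*\dd W)(b+x)\to1/\mu$ locally uniformly.

On $(-b,\infty)$, the function $k_q$ is the density of $F*\omega$ for a finite measure $\omega$ on $[-b-l,-b]$. As $u_b\ge g'$, the hypothesis shows that $\int_{x_1}^{x_2}k_q$ is bounded. Since $F*\omega\ge N*F*\omega$,
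\[
\int_{x_1}^{x_2}k_q\ge\int N\big((x_1-y,x_2-y)\big)\,k_q(y)\,\dd y .
\]
The weight on the right is positive and lower semicontinuous for $y<x_2$. So the masses of $k_q$ are bounded on compact subsets of $(-\infty,x_2)$. Because $W'/W$ is non-increasing and $W$ has a finite limit, $k_q(y)\le2k_q(x)$ for $y\ge x\ge x_1$ and small $q$. The masses are therefore bounded on all compact sets, and a subsequence converges vaguely to some $k\in\K$.

By \eqref{split}, $(\kappa/q)g'(b+\cdot)$ converges vaguely to $\kappa/\mu+(\delta/\mu)k$. This limit has no atoms, by Lemma \ref{profile}(i), whose proof does not use $\nu\ne0$. Moreover, $\WW^{(q)}\to\WW$ locally uniformly. So \eqref{theta} shows that the rescaled increments of $\vartheta_b(b+\cdot)$ converge to the integrals of $\T(\kappa/\mu+(\delta/\mu)k)$. By \eqref{TPsi}, this function equals $1+(\delta/\mu)(\T k-\Psi_Y)$. \qed

\end{document}
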